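\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\EIS}{\textsf{eSIA}}
\newcommand{\NIS}{\textsf{nSIA}}
\newcommand{\hsaw}{\textsf{HSAW}}

\title{One Test Covers Both Stopping Rules:\\ A Short Proof of the Spread Interdiction Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spread Interdiction asks for $k$ links or accounts whose removal best contains an epidemic in a network. For the Linear Threshold model, Nguyen, Cano, Dinh and Vu gave an algorithm that samples reverse walks until a validation succeeds or a sample cap is reached. Their main theorem states that the output is $(1-1/e-\epsilon)$-approximate with probability at least $1-\delta$.

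We give a short proof with the original stopping rules and constants. The key observation is that \emph{reaching the cap is itself a successful validation}, carried out on the training samples at a higher confidence level. One lemma then handles both ways of stopping. The statement needs a correction: walks that contain no removable edge must be discarded. We show that it is false without this correction, and that with it the guarantee holds for every candidate set and every $\delta\in(0,1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A platform that wants to slow down a rumor can cut some of the connections along which it travels. Each cut also affects legitimate users, so only a few can be made. Nguyen, Cano, Dinh and Vu~\cite{NCDV} model this task as \emph{Spread Interdiction} and solve it with the sampling algorithms \EIS{} (for edges) and \NIS{} (for nodes). Their main result, \cite[Theorem~5.1]{NCDV}, is a $(1-1/e-\epsilon)$ guarantee for \EIS.

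The algorithm runs greedy maximum coverage on a sample whose size doubles in each round. It stops when a second sample validates the solution, or when the size reaches a cap. The proof in~\cite{NCDV} analyzes these exits separately. For the cap, it proves a fixed-sample approximation theorem and needs a lower bound on the optimum. For the validation, it defines an error term as the root of a tail equation and compares true and empirical error terms in a three-part argument by contradiction. The simplest related analysis we know, that of OPIM-C~\cite{OPIM}, concerns a different stopping rule. It too has two parts: confidence bounds obtained by inverting tail inequalities, and a fixed-sample theorem imported from~\cite{IMM}.

We contribute the following.
\begin{itemize}
\item \textbf{One argument for both exits.} Greedy always covers a $k/m$ fraction of its samples, where $m$ is the number of edges. At the cap, this forces it to pass the validation test on those same samples. No fixed-sample theorem or lower bound on the optimum is needed.
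\item \textbf{A direct analysis of the test.} A poor solution can pass only if one of two binomial counts crosses an explicit, nonrandom threshold. No tail inequality has to be inverted.
\item \textbf{A corrected statement.} The proof in~\cite{NCDV} assumes that removing all selectable edges would suppress the entire spread. This assumption fails in general, and so does the printed theorem. We enforce the property that the proof needs by discarding walks with no candidate edge. For completeness, we also prove the guarantee without discarding, on all instances where the lower bound asserted in~\cite{NCDV} is true.
\end{itemize}
The only results used without proof are the live-edge description of the diffusion and the two Chernoff bounds.

\textbf{Organization.} Section~\ref{sec:model} fixes the model and Section~\ref{sec:saw} the samples. Section~\ref{sec:alg} states the algorithms and their guarantees. Sections~\ref{sec:related} and~\ref{sec:con} discuss earlier work and conclude. All proofs are in the appendices.

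\section{Models and Problem Definitions}
\label{sec:model}
Let $\G=(V,E,w)$ be a directed graph with $n$ nodes, $m$ edges and nonnegative weights such that $\sum_u w(u,v)\le1$ for all $v$. Each node $v$ is a \emph{seed} independently with probability $p(v)$, where $p(v)=0$ for nodes that are not suspected.

\subsection{Linear Threshold Model}
Every node draws an independent uniform threshold in $[0,1]$. The seeds start out infected, and another node becomes infected once the weight it receives from infected nodes reaches its threshold.

In a \emph{live-edge graph}, each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$. Kempe, Kleinberg and Tardos~\cite{KKT} proved that, for every seed set, the final infected set has the same law as the set reachable from the seeds in this graph. We write $\I_\G$ for its expected size, averaged also over the seeds.

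\subsection{Spread Interdiction in Networks}
For $T\subseteq E$, let $\G-T$ be the network with $T$ deleted and all other weights unchanged. The \emph{influence suspension} of $T$ is $\D(T)=\I_\G-\I_{\G-T}$.

\begin{definition}[Edge-based Spread Interdiction~\cite{NCDV}]
The input includes a candidate set $C\subseteq E$ and a budget $1\le k\le|C|$. The $k$-subsets of $C$ are called feasible, and the goal is to maximize $\D$ over them.
\end{definition}
In the node-based problem, $C\subseteq V$, and deleted nodes lose their edges and do not count as infected. In either problem we fix an optimal set $T^*$ and put $\OPT=\D(T^*)$.

\section{Hitting Self-avoiding Walks}
\label{sec:saw}

\subsection{Definition and Sampling}
\begin{definition}[Hitting Self-avoiding Walk~\cite{NCDV}]
Draw the seeds, a live-edge graph and a uniform node $v$ independently. Trace live edges backwards from $v$. If the trace meets a seed, possibly $v$ itself, its part up to the first seed is the \hsaw{} of $v$. Let $W$ be the edge set of this walk, with $W=\emptyset$ if no seed is met.
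\end{definition}

A \emph{sample} is a copy of $W$ conditioned on $W\cap C\ne\emptyset$. To generate one, reveal seeds and live edges along the trace. Start over if the trace dies, repeats a node, or reaches its first seed without having used an edge of $C$.

This procedure differs in two ways from \cite[Algorithm~1]{NCDV}. First, it tests whether the starting node is a seed. The definition of an \hsaw{} and the analysis in~\cite{NCDV} require this test, although the pseudocode omits it. Second, it rejects walks that miss $C$. For $C=E$, the setting of the experiments in~\cite{NCDV}, these are just the walks with no edges, which that pseudocode does not output either.

\subsection{From Interdiction to Coverage}
\begin{theorem}[cf.\ {\cite[Theorem~3.1]{NCDV}}]
\label{thm:id}
For every $T\subseteq E$ we have $\D(T)=n\Pr[W\cap T\neq\emptyset]$. Hence, if $\OPT>0$, a set $T\subseteq C$ meets a sample with probability $\D(T)/\D(C)$.
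\end{theorem}

We assume $\OPT>0$ from now on, so that a sample takes $n/\D(C)$ trials in expectation. Otherwise every feasible set is optimal and no sampling is needed.\footnote{This case can be detected beforehand. An edge $(u,v)$ lies in $W$ with positive probability exactly when $w(u,v)>0$, $p(v)<1$, and $u$ can be reached from a node with $p>0$ along edges of positive weight without visiting $v$.}

\section{Approximation Algorithms}
\label{sec:alg}
Fix $\epsilon,\delta\in(0,1)$. The guarantee is vacuous for $\epsilon\ge1-1/e$, so assume $\epsilon<1-1/e$ and put
\[
\alpha=1-\frac1e,\qquad \beta=\alpha-\epsilon,\qquad
\gamma=\sqrt{\frac{\beta}{1+\epsilon/3}}<1,\qquad
\lambda(L)=\frac{(2+2\epsilon/3)L}{\epsilon^2}.
\]
For a list $\R$ of samples, $\Cov_\R(T)$ counts the members of $\R$ that meet $T$. The procedure $\textsf{Greedy}(\R,C,k)$ starts from the empty set and $k$ times adds a new element of $C$ that increases $\Cov_\R$ the most.

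\subsection{Edge-based Spread Interdiction Algorithm}
In this notation, the parameters of~\cite{NCDV} are
\begin{align*}
L_1&=\ln\frac{6\binom mk}{\delta}, & N_{\max}&=(1+\alpha)^2\,\frac mk\,\lambda(L_1), &
t_{\max}&=\log_2\frac{2N_{\max}}{\lambda(\ln(3/\delta))},\\
L_0&=\ln\frac{3t_{\max}}{\delta}, & \Lambda&=\lambda(L_0).
\end{align*}
Algorithm~\ref{alg:eis} combines Algorithms~4--6 of~\cite{NCDV}. We round sample sizes up, and we read the misprint $\ln(\delta/3)$ in their $t_{\max}$ as $\ln(3/\delta)$.

\begin{algorithm}[ht]
\caption{\EIS{}~\cite{NCDV}}
\label{alg:eis}
\KwIn{$C$, $k$, $\epsilon$, $\delta$ and a stream $R_1,R_2,\dots$ of independent samples.}
\For{$t=1,2,\dots$}{
$N_t=\lceil 2^{t-1}\Lambda\rceil$,\quad $\R_t=(R_1,\dots,R_{N_t})$,\quad $\R'_t=(R_{N_t+1},\dots,R_{2N_t})$\;
$T_t=\textsf{Greedy}(\R_t,C,k)$,\quad $X=\Cov_{\R_t}(T_t)$,\quad $Y=\Cov_{\R'_t}(T_t)$\;
\If{$Y\ge1+(1+\epsilon)\Lambda$}{
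$\epsilon_1=X/Y-1$,\quad $\epsilon_2=\epsilon\sqrt{(1+\epsilon)N_t/(2^{t-1}Y)}$,\quad $\epsilon_3=\gamma\epsilon_2$\;
\lIf{$(\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2)\beta+\alpha\epsilon_3\le\epsilon$}{\Return $T_t$ \quad(validation)}
}
\lIf{$N_t\ge N_{\max}$}{\Return $T_t$ \quad(cap)}
}
\end{algorithm}

\begin{theorem}[Main theorem]
\label{thm:main}
For every network, seed probabilities, candidate set $C\subseteq E$, budget $k$ and parameters $\epsilon,\delta$, the output $\hat T$ of \EIS{} on the samples of Section~\ref{sec:saw} satisfies
\[
\Pr\bigl[\D(\hat T)\ge(1-1/e-\epsilon)\OPT\bigr]\ge1-\delta .
\]
\end{theorem}

\textbf{Guarantee Analysis.} Call a feasible set $T$ \emph{bad} if $\D(T)<\beta\,\OPT$. The proof rests on the following test, in which $y$ stands for the coverage of a proposed solution and $z$ for that of $T^*$.

\begin{definition}[Test]
\label{def:test}
Let $L>0$. A pair $(y,z)$ passes at level $L$ if
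\[
y\ge(1+\epsilon)\lambda(L)\quad\text{and}\quad \beta(1+\sigma)z\le(1-\gamma\sigma)y,
\qquad\text{where }\ \sigma=\epsilon\sqrt{(1+\epsilon)\lambda(L)/y}.
\]
\end{definition}

A bad set passes with probability at most $2e^{-L}$ (Lemma~\ref{lem:test}). Stopping by validation implies a pass at level $L_0$, and stopping at the cap implies a pass at level $L_1$ (Lemma~\ref{lem:exit}). A union bound, over rounds in the first case and over sets in the second, finishes the proof.

\textbf{Comparison to the Statement in~\cite{NCDV}.} Theorem~\ref{thm:main} does not need the hypothesis $1/\delta=O(n)$ made there. It does reject walks that miss $C$, whereas~\cite{NCDV} analyzes \emph{unfiltered} samples: copies of $W$ conditioned only on the trace meeting a seed. Step~(S2) of their Lemma~2 asserts that $\OPT\ge(k/m)\I_\G$. This can fail, because $C$ may be a small part of $E$ and because deleting edges never cures a seed. The next result, which the proof of Theorem~\ref{thm:main} does not use, describes the unfiltered algorithm.

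\begin{proposition}
\label{prop:unf}
Suppose that \EIS{} is run on unfiltered samples.
\begin{itemize}
\item[(a)] The guarantee fails on an instance with $n=4$, $k=1$, $\epsilon=0.1$ and $\delta=1/n$. The same is true for the sampler in \cite[Algorithm~1]{NCDV}.
\item[(b)] The guarantee holds on every instance with $\OPT\ge(k/m)\I_\G$.
\end{itemize}
\end{proposition}

\subsection{Node-based Spread Interdiction Algorithm}
For nodes, let $W$ be the node set of the \hsaw, including both ends, and again condition on $W\cap C\neq\emptyset$. The algorithm \NIS{} is Algorithm~\ref{alg:eis} with $n$ in place of $m$ in the parameters.

\begin{theorem}
\label{thm:node}
For every $C\subseteq V$, the output of \NIS{} is $(1-1/e-\epsilon)$-approximate with probability at least $1-\delta$.
\end{theorem}

\section{Related Work}
\label{sec:related}
Khalil, Dilkina and Song~\cite{KDS} established the submodular structure of edge deletion in the Linear Threshold model. Reverse sampling is due to Borgs et al.~\cite{BBCL}. Our proof of Theorem~\ref{thm:id} is their argument applied to walks, and we claim no novelty for it. Sun, Rui and Chen~\cite[Lemma~2]{SRC} give it for a fixed seed set, with walks that start outside the seeds. Conditioning away uninformative samples also appears in~\cite{SKIS}. The $1-1/e$ bound for greedy is due to Nemhauser, Wolsey and Fisher~\cite{NWF}.

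Doubling with validation is the Stop-and-Stare method of Nguyen, Thai and Dinh~\cite{SSA}, and its minimum count $1+(1+\epsilon)\Lambda$ has the form of the stopping rule of Dagum et al.~\cite{DKLR}. Huang et al.~\cite{Huang} found gaps in the first analysis of the method; see~\cite{Reply} for the response. Definition~\ref{def:test} is a rearrangement of the Stop-and-Stare condition. The two deviations that we bound, an overestimate of the solution and an underestimate of the optimum, are those considered in~\cite{IMM,NCDV,OPIM}. The union bound over all $k$-sets is also standard~\cite{TIM,IMM}. Our additions are the explicit threshold in Lemma~\ref{lem:test} and the reduction of the cap to the same test, which we have not seen elsewhere. All our probability bounds concern nonrandom sample sizes, so the stopping-time issue raised by Chen~\cite{Chen} does not arise.

Recent algorithms for blocking under the independent cascade model~\cite{Wang,XChen} build on OPIM-C~\cite{OPIM}. Seddighin~\cite{Sed} and Zhang~\cite{Zhang} remove the factor $k$ from the running time of influence maximization. These works use other stopping rules and do not analyze \EIS.

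\section{Conclusion}
\label{sec:con}
The two stopping rules of \EIS{} are one test at two confidence levels. With fresh samples, the level pays for the number of rounds. With the training samples, it pays for the number of feasible sets. The network enters only through Theorem~\ref{thm:id}, so the same proof applies to any coverage objective given by random nonempty subsets of a finite candidate set.

\begin{thebibliography}{99}\small
\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.
\bibitem{Chen} W.~Chen. An issue in the martingale analysis of the influence maximization algorithm IMM. In \emph{CSoNet}, 2018. arXiv:1808.09363.
\bibitem{XChen} X.~Chen. Influence minimization made simple. arXiv:2612.45067.
\bibitem{DKLR} P.~Dagum, R.~Karp, M.~Luby and S.~Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM J. Comput.} 29(5), 2000.
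\bibitem{Huang} K.~Huang, S.~Wang, G.~Bevilacqua, X.~Xiao and L.~V.~S. Lakshmanan. Revisiting the stop-and-stare algorithms for influence maximization. \emph{PVLDB} 10(9):913--924, 2017.
\bibitem{KKT} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{KDS} E.~B. Khalil, B.~Dilkina and L.~Song. Scalable diffusion-aware optimization of network topology. In \emph{KDD}, 2014.
\bibitem{McD} C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming} 14, 1978.
\bibitem{NCDV} H.~Nguyen, A.~Cano, T.~Dinh and T.~Vu. Blocking self-avoiding walks stops cyber-epidemics: a scalable GPU-based approach. arXiv:1702.05854, 2017.
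\bibitem{Reply} H.~T. Nguyen, T.~N. Dinh and M.~T. Thai. Revisiting of ``Revisiting the stop-and-stare algorithms for influence maximization''. In \emph{CSoNet}, 2018.
\bibitem{SKIS} H.~T. Nguyen, T.~P. Nguyen, N.~Phan and T.~N. Dinh. Importance sketching of influence dynamics in billion-scale networks. arXiv:1709.03565, 2017.
\bibitem{SSA} H.~T. Nguyen, M.~T. Thai and T.~N. Dinh. Stop-and-stare: optimal sampling algorithms for viral marketing in billion-scale networks. In \emph{SIGMOD}, 2016.
\bibitem{Sed} S.~Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.
\bibitem{SRC} L.~Sun, X.~Rui and W.~Chen. Scalable adversarial attack algorithms on influence maximization. In \emph{WSDM}, 2023. arXiv:2209.00892.
\bibitem{OPIM} J.~Tang, X.~Tang, X.~Xiao and J.~Yuan. Online processing algorithms for influence maximization. In \emph{SIGMOD}, 2018.
\bibitem{IMM} Y.~Tang, Y.~Shi and X.~Xiao. Influence maximization in near-linear time: a martingale approach. In \emph{SIGMOD}, 2015.
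\bibitem{TIM} Y.~Tang, X.~Xiao and Y.~Shi. Influence maximization: near-optimal time complexity meets practical efficiency. In \emph{SIGMOD}, 2014.
\bibitem{Wang} J.~Wang, Y.~Wu, X.~Wang, Y.~Zhang, L.~Qin, W.~Zhang and X.~Lin. Efficient influence minimization via node blocking. arXiv:2405.12871, 2024.
\bibitem{Zhang} Z.~Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas and Theorems}

\subsection*{Proof of Theorem~\ref{thm:id}}
Deleting $T$ from a live-edge graph of $\G$ gives a live-edge graph of $\G-T$. If the trace from $v$ meets no seed, then $v$ is unreachable from the seeds in both graphs. Otherwise the \hsaw{} is a live path from a seed to $v$. Every such path contains it, because live in-degrees are at most one. So the deletion cuts $v$ off from the seeds exactly when $W\cap T\neq\emptyset$. Averaging over $v$, the seeds and the live edges gives the first claim, and conditioning on $W\cap C\ne\emptyset$ gives the second. \qed

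\subsection*{Two Standard Facts}
Let $B$ be a sum of independent $[0,1]$-valued variables, with mean $b\le M$. For $r>0$, the Chernoff bounds \cite[Theorem~2.3]{McD} state that
\begin{equation}
\label{eq:chernoff}
\Pr[B\ge(1+r)M]\le\exp\Bigl(-\frac{r^2M}{2+2r/3}\Bigr),\qquad
\Pr[B\le(1-r)b]\le\exp\Bigl(-\frac{r^2b}{2}\Bigr).
\end{equation}
(The first is usually stated with $M=b$. Adding constant summands raises the mean to $M$.)

\begin{lemma}
\label{lem:greedy}
Let $T=\textup{\textsf{Greedy}}(\R,C,k)$. Then $\Cov_\R(T)\ge\alpha\Cov_\R(T^*)$. If every member of $\R$ meets $C$, then also $\Cov_\R(T)\ge k|\R|/m$.
\end{lemma}
\begin{proof}
Adding all $k$ elements of $T^*$ would close the gap between the current coverage and $\Cov_\R(T^*)$. So each step closes at least a $1/k$ fraction of this gap, and $(1-1/k)^k\le1/e$ gives the first claim. For the second, let greedy run for all $|C|\le m$ steps. Its gains are nonincreasing and sum to $|\R|$, so the first $k$ sum to at least $k|\R|/m$.
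\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
We first show that bad sets rarely pass the test.

\begin{lemma}
\label{lem:test}
Let each of $\R$ and $\R'$ be a list of $N$ independent samples; the two lists may coincide. Let $T$ be a feasible set that is fixed, or random and independent of $\R'$. Put $Y=\Cov_{\R'}(T)$ and $Z=\Cov_\R(T^*)$. Then, for every $L>0$,
\[
\Pr[\,T\text{ is bad and }(Y,Z)\text{ passes at level }L\,]\le2e^{-L}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=\lambda(L)$, $b=\mathbb E Z$, $M=\max\{\lambda,\beta b\}$ and $r=\epsilon\sqrt{\lambda/M}\le\epsilon$. Given a bad value of $T$, the count $Y$ is binomial with mean below $\beta b\le M$, by Theorem~\ref{thm:id}. By~\eqref{eq:chernoff}, each of the events
\[
\{T\text{ is bad and }Y\ge(1+r)M\},\qquad \{Z\le(1-\sqrt{2L/b}\,)\,b\}
\]
has probability at most $e^{-L}$.

Suppose that $(Y,Z)$ passes and $Y<(1+r)M$. It suffices to show that the second event occurs. We have $(1+\epsilon)\lambda\le Y<(1+\epsilon)M$. This forces $M=\beta b$, and it gives $r<\sigma\le\epsilon$ for the value $\sigma$ in the test. Therefore
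\[
Z\le\frac{1-\gamma\sigma}{1+\sigma}\cdot\frac Y\beta\le\frac{1-\gamma r}{1+r}\cdot(1+r)b=(1-\gamma r)\,b .
\]
Finally, $\gamma^2r^2=\dfrac{\beta}{1+\epsilon/3}\cdot\dfrac{(2+2\epsilon/3)L}{\beta b}=\dfrac{2L}{b}$.
\end{proof}

The next lemma is deterministic. It shows that each exit of the algorithm is a pass.

\begin{lemma}
\label{lem:exit}
In round $t$, let $X$ and $Y$ be as in Algorithm~\ref{alg:eis}, and let $Z=\Cov_{\R_t}(T^*)$.
\begin{itemize}
\item[(a)] If the validation succeeds, then $(Y,Z)$ passes at level $L_0$.
\item[(b)] If $N_t\ge N_{\max}$, then $(X,Z)$ passes at level $L_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Recall that $\epsilon=\alpha-\beta$, and that $\alpha Z\le X$ by Lemma~\ref{lem:greedy}.

(a) We have $Y\ge(1+\epsilon)\lambda(L_0)$. Since $1+\epsilon_1=X/Y$, the validation inequality rearranges to
\[
\beta(1+\epsilon_2)X\le\alpha(1-\gamma\epsilon_2)Y .
\]
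Now use $\alpha Z\le X$ and $\sigma\le\epsilon_2$. The latter holds because $N_t\ge2^{t-1}\lambda(L_0)$.

(b) By Lemma~\ref{lem:greedy}, $X\ge(1+\alpha)^2\lambda(L_1)\ge(1+\alpha)(1+\epsilon)\lambda(L_1)$. So the first condition of the test holds, and $\sigma\le\epsilon/\sqrt{1+\alpha}\le\epsilon/(2\alpha)$, because $4\alpha^2<1.6<1+\alpha$. Hence $(\beta+\alpha\gamma)\sigma\le2\alpha\sigma\le\alpha-\beta$, that is,
\[
\beta(1+\sigma)\le\alpha(1-\gamma\sigma).
\]
Multiplying by $Z\le X/\alpha$ gives the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define every round on the infinite stream, whether or not the algorithm reaches it.

Consider first the rounds with $N_t<N_{\max}$. Since $N_{\max}\ge\lambda(\ln(3/\delta))$, we have $t_{\max}\ge1$ and so $\Lambda\ge\lambda(\ln(3/\delta))$. These rounds therefore have $t<\log_2(2N_{\max}/\Lambda)\le t_{\max}$. In each of them, $T_t$ is independent of $\R'_t$. By Lemmas~\ref{lem:exit}(a) and~\ref{lem:test}, each returns a bad set with probability at most $2e^{-L_0}$.

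The only other round that can be reached is the first with $N_t\ge N_{\max}$, and its index is not random. If it returns a bad set, then by Lemma~\ref{lem:exit}(b) the pair $(\Cov_{\R_t}(T),\Cov_{\R_t}(T^*))$ passes at level $L_1$ for some bad $T$. For each of the at most $\binom mk$ bad sets, Lemma~\ref{lem:test} with $\R=\R'=\R_t$ bounds the probability of this by $2e^{-L_1}$.

The output is thus bad with probability at most
\[
2t_{\max}e^{-L_0}+2\binom mk e^{-L_1}=\frac{2\delta}3+\frac\delta3=\delta. \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:node}}
The proof of Theorem~\ref{thm:id} applies unchanged when $T$ and $W$ are node sets. The remaining arguments use only that theorem and the bound $|C|\le m$, which becomes $|C|\le n$. \qed

\section{Proof of Proposition~\ref{prop:unf}}
(a) Take nodes $s,v_0,v_1,v_2$ and the three edges $(s,v_i)$. Let $p(s)=1$, and let $p=0$ elsewhere. Give $(s,v_0)$ weight $1$, and let $C$ consist of the other two edges. Assign them the weights $\tau$ and $\tau^2$, where $0<\tau<1$. The two possible assignments give two instances. The suspension of an edge equals its weight, so the lighter edge is bad when $\tau<\beta$.

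The algorithm reads at most $K$ samples, where $K$ does not depend on the weights. Under either sampler, a sample meets $C$ with probability at most $2\tau$. So with probability at least $1-2K\tau$, none of the first $K$ samples meets $C$. Conditioned on this event, these samples have the same law in both instances, and hence so does the output. One of the two candidates is then returned with conditional probability at least $1/2$. In the instance where it is the lighter edge, the failure probability is at least $(1-2K\tau)/2$. This exceeds $\delta=1/4$ for small $\tau$.

(b) The trace meets a seed with probability $\I_\G/n$, so an unfiltered sample meets $T$ with probability $\D(T)/\I_\G$. This is still proportional to $\D(T)$. Hence Lemmas~\ref{lem:test} and~\ref{lem:exit}(a) remain valid, and the rounds with $N_t<N_{\max}$ contribute at most $2\delta/3$ to the failure probability.

For the last round we use the fixed-sample argument of~\cite{IMM}. Put $\eta=\epsilon/(1+\alpha)$ and $b=N_t\OPT/\I_\G$. The hypothesis gives $\eta^2b\ge2L_1$. If the output is bad, then by Lemma~\ref{lem:greedy} either $\Cov_{\R_t}(T^*)\le(1-\eta)b$, or some bad $T$ has $\Cov_{\R_t}(T)\ge\alpha(1-\eta)b=(\beta+\eta)b$. By~\eqref{eq:chernoff}, the first event has probability at most $e^{-\eta^2b/2}\le e^{-L_1}$. For each bad $T$, taking $M=\beta b$ and $r=\eta/\beta$ bounds the second by $\exp(-\eta^2b/(2\beta+2\eta/3))\le e^{-L_1}$. The total is at most $\bigl(1+\binom mk\bigr)e^{-L_1}\le\delta/3$. \qed

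\end{document}
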